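# Cost Curves of Informed and Uninformed Commuters in Bayesian Routing Games: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how equilibrium travel costs can depend on the fraction of commuters who receive traffic information. We consider nonatomic routing games with one origin–destination pair, finitely many states and signals, and a common prior. Our first result is an exact characterization for one informed and one uninformed population. Two positive functions are their cost curves, in some game with nondecreasing Lipschitz link costs, if and only if the gap between them is nonnegative, nonincreasing and Lipschitz, and both curves are Lipschitz functions of that gap. In particular, every positive Lipschitz function is a social cost curve. With affine link costs, the characterization holds for piecewise linear curves, up to an additive constant. Secondly, we fix an affine two-route game satisfying explicit inequalities, such as the numerical example of Liu, Amin, and Schwartz. With three or more services, the choice of correlated signals alone approximates, up to location and scale, every continuous cost map whose relative costs derive from a convex potential. This holds on compact sets of positive market shares below an explicit bound, and it fails for two services. Finally, on series-parallel networks with affine costs and independently reported independent incidents, a single service leaves nobody worse off in expectation than no information.

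**Key words:** value of information, market penetration, Bayesian Wardrop equilibrium

## 1. Introduction

This article examines what equilibrium theory predicts about the spread of traffic information. Traveler Information Systems (TIS) reach only some commuters, and the routes these commuters choose affect everyone else. An agency that promotes or regulates such services needs to know how travel costs respond as their market shares change.

The usual answer consists of three effects, seen in the simulations of Mahmassani and Jayakrishnan (1991). Social cost is lowest when some commuters remain uninformed. Informed commuters pay more as they become more numerous. Uninformed commuters gain from the information of others. Liu, Amin, and Schwartz (2016) obtained these effects analytically on two routes with affine costs. This raises the question: *which effects of information follow from equilibrium itself, and what else can happen?*

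We answer it by describing the set of all possible cost curves. We first derive restrictions that hold in every game, and then build games that realize the curves satisfying them.

The closest earlier work is by Wu, Amin, and Ozdaglar (2021). For general networks with a common prior, they show that cost *differences* between populations are derivatives of a convex potential. Hence the advantage of informed commuters is nonnegative and shrinks as their share grows. They also identify the market shares at which equilibrium loads stop changing. Their results do not determine how the *levels* of cost, and thus social cost, vary elsewhere. We find one further restriction on the levels and prove that, for an informed and an uninformed population, there are no others.

Another literature asks whether information helps. Arnott et al. (1991) and Lindsey et al. (2014) give models in which it can raise costs. Emmerink et al. (1996) obtain a Pareto improvement in a simple model with elastic demand. Acemoglu et al. (2018) characterize the networks on which learning of new routes never harms the learner. For affine costs with random intercepts, Griesbach et al. (2022) show that full revelation is always an optimal public signal exactly on series-parallel networks. In deterministic models, Cabannes et al. (2019) study regret as app usage grows, and Cominetti et al. (2023) study the regularity of costs as demand varies. None of these works characterizes the attainable curves. Our question is analogous to the Sonnenschein–Mantel–Debreu problem for excess demand functions (Debreu 1974).

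Our main results are as follows.

1. Under a common prior, every link travel time is a Lipschitz function of the cost differences between populations. The constant does not depend on the link cost functions (Proposition 2).
2. For an informed and an uninformed population with Lipschitz link costs, this restriction and those of Wu et al. exactly characterize the positive Lipschitz cost curves (Theorem 1). Each of the three effects can fail, and any nonempty closed subset of $[0,1]$ can be the set of socially optimal informed fractions. Affine costs suffice for piecewise linear curves, up to an additive constant (Theorem 2). The constructions also work under the beliefs used by Liu et al.
3. A complicated network is not needed. In a fixed two-route game satisfying Assumption 1, three services with suitably correlated signals approximate every pattern allowed by the convex potential, up to location and scale, on an explicit range of shares. Two services cannot (Theorem 3).
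4. The benefit to uninformed commuters survives on series-parallel networks with affine costs, one service, and an independence condition on incidents and reports (Theorem 4).

Section 2 sets out the environment, Section 3 the game, and Section 4 the beliefs. Section 5 derives the equilibrium restrictions and our basic construction. Section 6 proves the main theorems, and Section 7 concludes.

## 2. Modeling Environment

### 2.1. Effect of Random Incidents

A unit demand travels from $o$ to $d$ in a finite directed network with link set $\mathcal E$. Parallel links are allowed, and routes are simple $o$–$d$ paths. Nature draws a state $\theta$ from a finite set. The cost of link $e$ at load $Q$ is $\ell_e^\theta(Q)$, where $\ell_e^\theta:[0,1]\to[0,\infty)$ is continuous and nondecreasing. A game is *additive* if each $\ell_e^\theta$ is a state-independent function plus a state-dependent constant.

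### 2.2. Effect of Heterogeneous Information

There are $I$ services, with market shares $\lambda=(\lambda_1,\dots,\lambda_I)$ in the simplex $\Delta$. The state $\theta$ and the signals $t_1,\dots,t_I$ are random variables on a finite probability space $(\Omega,\pi)$ with $\pi>0$. All subscribers of service $i$ observe $t_i$. A *type* $\tau$ of service $i$ is a value of $t_i$, which we identify with the corresponding event.

A *penetration game* has two populations. Population $H$ receives some signal, and population $L$ receives none. In this case $\lambda\in[0,1]$ denotes the share of $H$.

## 3. Bayesian Routing Game

A profile assigns to each type $\tau$ of each service $i$ split fractions $x_{\tau r}$ over the routes, with flows $f_{\tau r}=\lambda_i x_{\tau r}$. The resulting loads and realized costs are

$$Q_e(\omega)=\sum_i\sum_{r\ni e}f_{t_i(\omega)\,r},\qquad c_e(\omega)=\ell_e^{\theta(\omega)}(Q_e(\omega)),\qquad c_r=\sum_{e\in r}c_e .$$

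**Definition 1.** A profile is a *Bayesian Wardrop Equilibrium* (BWE) if $x_{\tau r}>0$ only when $r$ minimizes $\mathbb E[c_r\mid\tau]$.

The equilibrium cost of population $i$ and the social cost are

$$C_i(\lambda)=\sum_{\tau\text{ of }i}\pi(\tau)\min_r\mathbb E[c_r\mid\tau],\qquad S(\lambda)=\sum_i\lambda_iC_i(\lambda).$$

These definitions also cover populations with share zero. In a penetration game, $V=C_L-C_H$ is the *relative value of information*.

Throughout, $\delta$ denotes a value at $\lambda'$ minus the value at $\lambda$, and $\|\cdot\|$ is the maximum norm.

## 4. Beliefs

Definition 1 uses the common prior, which is our default. Liu et al. (2016) analyze penetration games under *marginal beliefs*. There, population $L$ treats the state and the signal of $H$ as independent, as in the fully cursed equilibrium of Eyster and Rabin (2005). It therefore evaluates link $e$ at

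$$\mathbb E\big[\ell_e^{\theta(\omega)}(Q_e(\omega'))\big],$$

where $\omega'$ is an independent copy of $\omega$. Population $H$ uses its true posterior. The costs $C_H$ and $C_L$ remain the true expected costs of the chosen routes.

In an additive game, this evaluation equals $\mathbb E[c_e]$ at every profile. *Additive penetration games therefore have the same equilibria and costs under both belief structures.*

## 5. Equilibrium

### 5.1. Restrictions on Equilibrium Costs

Call a continuous map $T:\Delta\to\mathbb R^I$ *admissible* if some function $\psi$, its *potential*, satisfies

$$\psi(\lambda')\ge\psi(\lambda)+T(\lambda)\cdot(\lambda'-\lambda)\qquad\text{for all }\lambda,\lambda'\in\Delta. \tag{1}$$

Thus the differences $T_i-T_j$ are derivatives of a convex function on $\Delta$. Adding the same continuous function to every coordinate preserves admissibility.

The first proposition is essentially due to Wu et al. (2021), following Beckmann et al. (1956). We include a proof because our costs need not be strictly increasing and because we reuse its identities.

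**Proposition 1 [Potential].** *A BWE exists for every $\lambda$. The realized costs $c_e(\omega)$ are the same in all BWE and are continuous in $\lambda$. The map $C=(C_1,\dots,C_I)$ is admissible, with potential $\psi(\lambda)$ equal to the equilibrium value of $\Phi=\mathbb E\sum_e\int_0^{Q_e}\ell_e^\theta$.*

*Proof of Proposition 1.* The function $\Phi$ is convex in $f$, with partial derivatives $\pi(\tau)\mathbb E[c_r\mid\tau]$. A minimizer, completed by best responses for populations of share zero, is a BWE.

Let $z=(c,u)$ be an arbitrary pair of real vectors $(c_e(\omega))$ and $(u_\tau)$. Define the linear maps

$$\sigma_{\tau r}(z)=\mathbb E[c_r\mid\tau]-u_\tau,\qquad U_i(z)=\sum_{\tau\text{ of }i}\pi(\tau)u_\tau .$$

Every profile with shares $\lambda$ satisfies

$$\mathbb E\sum_eQ_ec_e-\sum_{\tau,r}\pi(\tau)f_{\tau r}\sigma_{\tau r}(z)=\lambda\cdot U(z). \tag{2}$$

To a BWE we attach the pair consisting of its realized costs and $u_\tau=\min_r\mathbb E[c_r\mid\tau]$. For this pair, $\sigma\ge0$, $f_{\tau r}\sigma_{\tau r}=0$ and $U=C$. For any profile at $\lambda'$, convexity and (2) give

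$$\Phi'\ge\Phi+\mathbb E\sum_e(Q'_e-Q_e)c_e\ge\Phi+(\lambda'-\lambda)\cdot C .$$

Hence every BWE minimizes $\Phi$, and (1) holds.

Now take equilibria at $\lambda$ and $\lambda'$, and let $\delta z$ be the difference of their pairs. Subtracting two copies of (2) gives, for every $z$,

$$\mathbb E\sum_e\delta Q_e\,c_e-\sum_{\tau,r}\pi(\tau)\,\delta f_{\tau r}\,\sigma_{\tau r}(z)=\delta\lambda\cdot U(z). \tag{3}$$

Monotonicity and complementarity give

$$\delta Q_e(\omega)\,\delta c_e(\omega)>0\ \text{ whenever }\ \delta c_e(\omega)\ne0,\qquad \delta f_{\tau r}\,\delta\sigma_{\tau r}\le0. \tag{4}$$

Taking $\lambda'=\lambda$ and $z=\delta z$ in (3) shows that $\delta c=0$. Continuity follows from this uniqueness, because the set of equilibrium pairs $(\lambda,x)$ is compact. ∎

Admissibility leaves the common level of the costs free. The next proposition ties it to the differences.

**Proposition 2 [Relative costs control all travel times].**

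*(i) There is a constant $K$, depending only on the network and on $(\Omega,\pi,t_1,\dots,t_I)$, such that for all cost functions and all $\lambda,\lambda'$,*

$$\|\delta c\|\le K\max_{i,j}|\delta C_i-\delta C_j| .$$

*(ii) If the link costs are Lipschitz, then $C$ is Lipschitz. If they are affine, then $C$ is piecewise affine with finitely many pieces.*

*Proof of Proposition 2.* (i) Let $Z$ be the polyhedral cone of pairs $z$ for which each $c_e(\omega)$ and each $\sigma_{\tau r}(z)$ is either zero or has the same strict sign as at $\delta z$. Let $Z_0$ consist of those $z\in Z$ with $U_1(z)=\dots=U_I(z)$.

For $z\in Z_0$, the right side of (3) vanishes, since $\sum_i\delta\lambda_i=0$. By (4), every term on the left contributes nonnegatively, so all terms vanish. The strict inequality in (4) then gives $c=0$.

We now use the error bound of Hoffman (1952). For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation, and the constant depends only on the coefficient matrix.

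The point $\delta z$ lies in $Z$. It violates the remaining equations of $Z_0$ by at most $\max_{i,j}|\delta C_i-\delta C_j|$. Since $c=0$ on $Z_0$, the claimed inequality follows with the Hoffman constant of this system. There are finitely many sign patterns, and their matrices do not involve the cost functions. We take $K$ to be the largest of their constants.

(ii) Clearly $\|\delta C\|\le|\mathcal E|\,\|\delta c\|$. Let $L_0>0$ be a Lipschitz constant for the link costs. Then (3) with $z=\delta z$ gives

$$\frac{\min\pi}{L_0}\|\delta c\|^2\le\mathbb E\sum_e\delta Q_e\,\delta c_e\le\delta\lambda\cdot\delta C\le I\,|\mathcal E|\,\|\delta\lambda\|\,\|\delta c\|,$$

so $C$ is Lipschitz. For affine costs, the equilibrium conditions define a finite union of polyhedra in $(\lambda,f,z)$. The graph of the continuous map $C$ is a linear image of this union, so $C$ is piecewise affine. ∎

### 5.2. Ladder Networks

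Our basic construction lets a small difference between two kinds of routes accompany a large change in their common cost. It uses the generalized Braess graph of Roughgarden (2006).

The *ladder of order $k$* has nodes $v_0=o,v_1,\dots,v_k$ and $w_1,\dots,w_k,w_{k+1}=d$, and three kinds of links:

- *side links* $(o,v_j)$ and $(w_j,d)$, for $1\le j\le k$, with costs $j\,g(Q)$ and $(k+1-j)\,g(Q)$, respectively;
- *long rungs* $(v_j,w_j)$, for $1\le j\le k$;
- *short rungs* $(v_j,w_{j+1})$, for $0\le j\le k$.

Every route crosses exactly one rung. Suppose a mass $m$ is spread evenly over the long rungs and a mass $1-m$ evenly over the short rungs. Then every side link carries

$$\varphi(m)=\frac mk+\frac{1-m}{k+1}\in\Big[\frac1{k+1},\frac1k\Big].$$

Given a continuous nondecreasing $F:[0,1]\to[0,\infty)$, set $g=F\circ\varphi^{-1}$, extended by constants. The side links then contribute

$$(k+1)F(m)\ \text{ to every long route},\qquad kF(m)\ \text{ to every short route}. \tag{5}$$

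Information enters through *gates*. There are two states, $\mathbf n$ and $\mathbf a$, with $\Pr(\mathbf a)=p\in(0,1)$, and $H$ observes the state. A gate is a pair of parallel links. One costs $0$ in state $\mathbf n$ and $M$ in state $\mathbf a$, and the other does the reverse. A rung is *reserved* if a gate is placed in series with it, and *open* otherwise.

Population $H$ crosses a gate for free, while $L$ expects to pay at least $M\min(p,1-p)$. Consider a state-independent assignment in which, ignoring the gates,

- $H$ uses routes that are cheapest among all routes, and
- $L$ uses routes that are cheapest among those without reserved rungs.

This assignment is a BWE, with the same costs, once $M\min(p,1-p)$ exceeds the cost of $L$. In effect, gates reproduce the restricted route sets of Acemoglu et al. (2018).

### 5.3. Two Routes

We also study the physical game of Liu et al. (2016). When route 1 carries $Q$, it costs $\alpha^\theta Q+\beta_1$, and route 2 costs $\alpha_2(1-Q)+\beta_2$. Here $\alpha_2>0$, $\theta\in\{\mathbf n,\mathbf a\}$ and $\Pr(\mathbf a)=p\in(0,1)$. Put

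$$A^\theta=\alpha^\theta+\alpha_2,\qquad K_0=\alpha_2+\beta_2-\beta_1,\qquad \kappa=\alpha_2/K_0 .$$

**Assumption 1.** $\beta_1\neq\beta_2$ and $K_0<A^{\mathbf n}<2K_0<A^{\mathbf a}$.

Under full information, both routes are then used, and route 1 carries the majority exactly in the normal state. We have $\kappa>0$, $\kappa\neq1$, and

$$\bar\lambda:=\min\{K_0/A^{\mathbf n},\ 1-K_0/A^{\mathbf a}\}\in(\tfrac12,1).$$

After normalizing demand, the numerical example of Liu et al. has $(K_0,A^{\mathbf n},A^{\mathbf a})=(12,15,25)$ and $\bar\lambda=0.52$. Other parameters bring $\bar\lambda$ arbitrarily close to $1$.

Let $D=A^\theta Q-K_0$ be the cost of route 1 minus that of route 2. Put $D_\tau=\mathbb E[D\mathbf 1_\tau]$ and $N_i=\sum_{\tau\text{ of }i}\max(-D_\tau,0)$.

**Proposition 3 [Costs on two routes].** *For any signals there is a constant $c_0$, independent of $i$ and $\lambda$, such that in equilibrium*

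$$C_i=c_0+\kappa(\lambda\cdot N+2\psi)-N_i. \tag{6}$$

*Proof of Proposition 3.* By definition, $C_i=\alpha_2+\beta_2-\alpha_2\mathbb EQ-N_i$. A type sends all its demand to route 1 if $D_\tau<0$ and none if $D_\tau>0$. Hence $\mathbb E[QD]=-\lambda\cdot N$.

Up to a constant, $\psi=\mathbb E[A^\theta Q^2/2-K_0Q]$. So $\mathbb E[QD]=2\psi+K_0\mathbb EQ$ up to a constant. Eliminating $\mathbb EQ$ gives (6). ∎

## 6. Value of Information

### 6.1. Individual and Social Value of One Service

The restrictions of Section 5.1 are the only ones on the cost curves of a penetration game.

**Theorem 1.** *Let $C_H,C_L:[0,1]\to(0,\infty)$, let $V=C_L-C_H$, and fix $p\in(0,1)$. The following are equivalent.*

*(a) $C_H$ and $C_L$ are the common-prior equilibrium costs of some penetration game with Lipschitz link costs.*

*(b) $V$ is nonnegative, nonincreasing and Lipschitz, and for some $K$,*

$$|C_H(\lambda')-C_H(\lambda)|\le K\,|V(\lambda')-V(\lambda)|\qquad\text{for all }\lambda,\lambda' .$$

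*(c) $C_H$ and $C_L$ are the equilibrium costs, under both belief structures, of an additive penetration game with Lipschitz link costs on an acyclic network. This game has two states, of probabilities $p$ and $1-p$, and $H$ observes the state.*

*Proof of Theorem 1.* Clearly (c) implies (a). Assume (a). Since $H$ can ignore its signal, $V\ge0$. Adding (1) to the same inequality with $\lambda$ and $\lambda'$ exchanged gives $\delta\lambda\,\delta V\le0$. Proposition 2 gives the rest of (b).

Now assume (b). Choose $\gamma\in(0,\frac12]$ with $\gamma V(0)\le\min C_H$, and an integer $k\ge(K+\gamma)/\gamma$. Define

$$G=\gamma\,(V(0)-V),\qquad h=\frac{C_H-G}{k+1}.$$

Both functions are nonnegative and Lipschitz, and $|\delta h|\le\gamma|\delta V|$. Choose $\varepsilon>0$ with $\varepsilon(\max h+\operatorname{Lip}h)\le\frac14$, and put

$$m(\lambda)=\tfrac12+\varepsilon h(\lambda).$$

Take the ladder of order $k$ with $F(m)=(m-\frac12)^+/\varepsilon$, so that $F(m(\lambda))=h(\lambda)$. Give each rung an open copy and a reserved copy. We prescribe the following masses, each spread evenly over its class of rungs, and the following rung costs.

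| Class of rungs | Used by | Total mass | Cost of each rung |
|---|---|---|---|
| reserved long | $H$ | $\lambda\,m(\lambda)$ | $G$ |
| reserved short | $H$ | $\lambda\,(1-m(\lambda))$ | $G+h$ |
| open long | $L$ | $(1-\lambda)\,m(\lambda)$ | $G+V$ |
| open short | $L$ | $(1-\lambda)(1-m(\lambda))$ | $G+h+V$ |

We check that these prescriptions come from valid cost functions. By the choice of $\varepsilon$, the first two masses have derivative at least $\frac14$ almost everywhere, and the last two have derivative at most $-\frac14$. Each mass is therefore a strictly monotone function of $\lambda$ with a Lipschitz inverse.

For $\lambda'>\lambda$ we have $\delta G=\gamma|\delta V|$, $\delta V=-|\delta V|$ and $|\delta h|\le\gamma|\delta V|$. Since $2\gamma\le1$, the first two costs are nondecreasing in $\lambda$ and the last two are nonincreasing. In every row, the cost is thus a nonnegative, nondecreasing, Lipschitz function of the load on the rung. We use this function, extended by constants, as the cost function of the rung.

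The long rungs carry total mass $m(\lambda)$. By (5), and ignoring gates, every reserved route costs

$$(k+1)h+G=C_H,$$

and every open route costs $C_H+V=C_L\ge C_H$. By Section 5.2, one sufficiently large $M$ makes this assignment a BWE for every $\lambda$. Equilibrium costs are unique by Proposition 1. The game is additive, so Section 4 gives the same costs under marginal beliefs. ∎

The next corollary describes the possible social effects. They can be large even when information is almost worthless to each individual.

**Corollary 1 [Social cost curves].** *A function $S:[0,1]\to(0,\infty)$ is the common-prior social cost of a penetration game with Lipschitz link costs if and only if it is Lipschitz. The game can be chosen with $\max V$ arbitrarily small. Every nonempty closed subset of $[0,1]$ is the set of socially optimal informed fractions of some such game.*

*Proof of Corollary 1.* Necessity follows from Proposition 2. For sufficiency, take $0<\eta<\min S$, and apply Theorem 1 with $V=\eta(1-\lambda)$ and $C_H=S-\eta(1-\lambda)^2$. The social cost is $C_H+(1-\lambda)V=S$. For the last claim, let $S$ be one plus the distance to the given set. ∎

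With $V=\eta(1-\lambda)$, the cost $C_H$ can be any positive Lipschitz function. So universal information can be uniquely optimal, informed commuters can gain from every new subscriber, and uninformed commuters can lose at every positive $\lambda$.

These phenomena do not require nonlinear costs.

**Theorem 2.** *Let $C_H,C_L:[0,1]\to\mathbb R$ and $V=C_L-C_H$. There is a constant $c$ such that $C_H+c$ and $C_L+c$ are the common-prior equilibrium costs of a penetration game with affine link costs if and only if:*

*(i) both functions are continuous and piecewise linear, with finitely many pieces;*

*(ii) $V$ is nonnegative and nonincreasing; and*

*(iii) $C_H$ is constant on every interval on which $V$ is constant.*

*The game can be chosen to have the form in Theorem 1(c), for any $p\in(0,1)$.*

*Proof of Theorem 2.* Necessity follows from Propositions 1 and 2 as before. Conversely, (i)–(iii) give an integer $k\ge1$ with $|\delta C_H|\le k|\delta V|$. Put $\tilde V=V-V(1)$, $\tilde C=C_H-C_H(1)$, and

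$$V_1=\frac{k\tilde V-\tilde C}{2k+1},\qquad V_2=\frac{(k+1)\tilde V+\tilde C}{2k+1}.$$

Both functions are piecewise linear and nonincreasing, and both vanish at $1$. They satisfy

$$V_1+V_2=\tilde V,\qquad kV_2-(k+1)V_1=\tilde C. \tag{7}$$

Place two ladders of order $k$ in series. In each, $H$ spreads evenly over the reserved rungs and $L$ over the open rungs.

In the first ladder, the long rungs are reserved and cost $0$. The short rungs are open and cost $V_1(0)+V(1)$. We take $F(m)=V_1(0)-V_1(m)$. Here $m=\lambda$, so $H$ pays $(k+1)(V_1(0)-V_1(\lambda))$, and $L$ pays $V_1(\lambda)+V(1)$ more.

In the second ladder, the short rungs are reserved, the long rungs are open, and all rungs cost $0$. We take $F(m)=V_2(1-m)$. Here $m=1-\lambda$, so $H$ pays $kV_2(\lambda)$, and $L$ pays $V_2(\lambda)$ more.

This is a BWE by Section 5.2. By (7), its costs are $C_H$ and $C_L$ up to a common constant.

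It remains to replace the side links by affine networks. On $J=[\frac1{k+1},\frac1k]$, the function $g$ of each ladder is piecewise linear and nondecreasing, and it vanishes at the left endpoint. It is therefore a nonnegative combination of ramps

$$R_{a,b}(q)=\min\{(q-a)^+,\,b-a\},\qquad a<b\text{ in }J .$$

Consider the Braess network, that is, the ladder of order one, with side costs $2Q$, short rungs of cost $a$, and a long rung of cost $0$.

- For demand $q\in[a/2,a]$, its Wardrop equilibrium sends $q-a/2$ on each short route and $a-q$ on the long route, at cost $2a$.
- For $q\ge a$, it sends $q/2$ on each short route, at cost $a+q$.

Adding a parallel link of constant cost $a+b$ gives equilibrium cost $2a+R_{a,b}(q)$ for all $q\ge a/2$. This range includes $J$, because $a/2\le\frac1{2k}\le\frac1{k+1}$.

Scaled copies of these networks in series thus have equilibrium cost $g+g_0$ on $J$, for some constant $g_0\ge0$. Replace each side link by the appropriate multiple of this affine network, and let both populations cross it according to its Wardrop equilibrium. Add $g_0$ to the cost of each short rung. The cheapest route through every rung of that ladder then costs exactly $(k+1)g_0$ more than before, so the assignment remains a BWE for large $M$. ∎

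The constant in Theorem 2 cannot be removed. With affine costs, a Wardrop equilibrium costs at most $4/3$ of the optimum (Roughgarden and Tardos 2002). Applying this conditionally on the signal of $H$ gives $S(1)\le\frac43S(\lambda)$ for every $\lambda$.

### 6.2. Several Services on Two Routes

So far the network has depended on the desired curves. We now fix the two routes, their costs and the incident probability, and vary only what the services report.

We first present two lemmas. A *system* consists of finitely many variables $y_v$, each assigned to a service $i(v)$, and finitely many equations

$$\sum_{v\in E_j}y_v=b_j$$

with weights $w_j>0$. Each $E_j$ contains at most one variable from each service, and $|b_j|\le\bar b:=2\bar\lambda-1$. Write $\rho_j=\sum_{v\in E_j}y_v-b_j$. The *value* of the system is the convex function

$$\Psi(\lambda)=\min\Big\{\tfrac12\sum_jw_j\rho_j^2:\ |y_v|\le\lambda_{i(v)}\text{ for all }v\Big\},\qquad\lambda\in(0,\infty)^I .$$

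The first lemma turns a system into signals.

**Lemma 1.** *The value $\Psi$ is differentiable. Under Assumption 1, there are signals and constants $c$ and $s>0$ such that, for all $\lambda\in\Delta$ with positive coordinates,*

$$C_i=c+s\big[\partial_i\Psi-\kappa(\lambda\cdot\nabla\Psi-2\Psi)\big]. \tag{8}$$

*Proof of Lemma 1.* Let $y$ be a minimizer at $\lambda$, and put $\xi_v=\sum_{j:\,v\in E_j}w_j\rho_j$. Optimality gives $y_v=-\lambda_{i(v)}\operatorname{sign}\xi_v$ whenever $\xi_v\ne0$.

Evaluating the objective at the point $(y_v\lambda'_{i(v)}/\lambda_{i(v)})_v$ gives a smooth function of $\lambda'$ that touches $\Psi$ from above at $\lambda$. Since $\Psi$ is convex, it is differentiable there with the same gradient:

$$\partial_i\Psi=-\sum_{v:\,i(v)=i}|\xi_v| .$$

For each equation $j$ and each sign $\pm$, create an event $(j,\pm)$, with all these events disjoint. In this event, service $i$ reports $v^\pm$ if its variable $v$ belongs to $E_j$. It reports $0$ if none of its variables does. Put

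$$Q^*=\frac{1\pm b_j}{2}\in[1-\bar\lambda,\bar\lambda]\subseteq[K_0/A^{\mathbf a},\,K_0/A^{\mathbf n}].$$

Give the event probability $2sw_jQ^*/K_0$, and choose its conditional incident probability so that the conditional mean of $A^\theta$ is $K_0/Q^*$. The event then contributes $2sw_j(Q-Q^*)$ to $\mathbb E[D]$, and $sw_j(Q-Q^*)^2$ plus a constant to $\Phi$.

The remaining probability goes to an event in which every service reports $*$. For small $s>0$, its conditional incident probability can be chosen to make $\Pr(\mathbf a)=p$.

Now let the types of service $i$ send the following flows on route 1:

- type $v^\pm$ sends $(\lambda_i\pm y_v)/2$;
- type $0$ sends $\lambda_i/2$;
- type $*$ sends $\lambda_iK_0/\mathbb E[A^\theta\mid *]$.

In event $(j,\pm)$ we get $Q-Q^*=\pm\rho_j/2$. Consequently $D_{v^\pm}=\pm s\xi_v$ and $D_0=D_*=0$, so the optimality conditions for $y$ are the equilibrium conditions. Moreover, $N_i=-s\,\partial_i\Psi$, and $\psi=s\Psi$ plus a constant. Substituting in (6) gives (8). ∎

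The second lemma shows that three services can encode a linear program. It is in the spirit of the universality of three-way transportation programs (De Loera and Onn 2006), although our construction is different.

**Lemma 2.** *Let $I\ge3$, and let $P=\max_hP_h$ be a maximum of finitely many affine functions on $\mathbb R^I$ with rational coefficients. Let $\mathcal U$ be a bounded open convex set on whose closure*

$$\lambda_i>0\quad\text{and}\quad|\lambda_i-\bar b|<\sum_{l\ne i}\lambda_l\qquad\text{for all }i. \tag{9}$$

*Then there are a constant $B$, systems with values $\Psi_n$, and constants $c_n$ and $s_n>0$ such that*

$$(\Psi_n-c_n)/s_n\ \to\ P^B(\lambda):=P(\lambda)-B\sum_i\lambda_i\qquad\text{uniformly on }\mathcal U.$$

*Proof of Lemma 2.* **A linear program.** For rational $\eta>0$ and $B$, consider

$$\min_{\mu,\zeta}\ \zeta-B\sum_i\mu_i\quad\text{s.t.}\quad\mu_i\le\lambda_i\ \ \forall i,\qquad\mu_1+\eta\,(P_h(\mu)-\zeta)\le\lambda_1\ \ \forall h. \tag{10}$$

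For given $\mu$, the least feasible $\zeta$ is $P(\mu)-(\lambda_1-\mu_1)/\eta$. Take $B$ larger than $1/\eta$ plus the largest absolute coefficient of the $P_h$. Then $(\mu,\zeta)=(\lambda,P(\lambda))$ is optimal, and the value is $P^B(\lambda)$.

Each constraint has the form $Y(\mu,\zeta)\le\lambda_i$. At this optimum, $0\le\lambda_i-Y=O(\eta)$ uniformly on $\overline{\mathcal U}$. By (9), we can therefore fix $\eta$ and some $\epsilon_0>0$ so that, at the optimum and for all $\lambda\in\overline{\mathcal U}$,

$$0\le Y\le\lambda_i,\qquad|Y-\bar b|\le(1-\epsilon_0)\sum_{l\ne i}\lambda_l. \tag{11}$$

**Arithmetic at scale $1/n$.** Start with free variables representing $\mu_i/n$ and $\zeta/n$, and with one variable fixed by the equation $y=1/n$.

The equation $y+y'=0$ negates a value and moves it to another service. Since there are three services, at most three such equations copy a value, with either sign, into any service. The equation $y+y'+y''=0$ then performs addition. Repeated addition gives integer multiples, and equating an integer multiple of a new variable to an old variable gives division.

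We thus obtain a finite list of equations, depending on $n$ only through the right side $1/n$. Its solutions are parametrized by $(\mu,\zeta)$, and each variable is a fixed affine function of $(\mu,\zeta)$ divided by $n$. We arrange that the variables include

$$y_{\rm out}=\Big(\zeta-B\sum_i\mu_i\Big)\Big/n$$

and, for each constraint $Y\le\lambda_i$, a variable $a_1=Y/n$ of service $i$. At the optimum of (10), all these variables are $O(1/n)$ uniformly on $\overline{\mathcal U}$. They therefore respect their bounds for large $n$.

**Enforcing a constraint $Y\le\lambda_i$.** Add variables $a_0,a_2,\dots,a_n$ of service $i$, and the equation $a_0=0$. For each $1\le k<n$, add a new helper variable for every other service. Call two of these helpers $e_1$ and $e_2$, and let $R$ be the sum of the rest, with $R=0$ if $I=3$. Add further helpers $e_1'$ and $e_2'$ in the services of $e_1$ and $e_2$. Impose

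$$\begin{aligned}a_k+e_1+e_2+R&=k\bar b/n,& a_{k+1}+e_1'+e_2+R&=k\bar b/n,\\ a_k+e_1'+e_2'+R&=k\bar b/n,& a_{k-1}+e_1+e_2'+R&=k\bar b/n.\end{aligned}$$

Subtracting the two left equations from the two right ones gives $a_{k+1}-2a_k+a_{k-1}=0$. Hence $a_n=na_1=Y$, and the bound on $a_n$ forces $Y\le\lambda_i$.

Conversely, the optimum of (10) extends to these variables. Put $a_k=kY/n$, give the unprimed helper of service $l$ the value

$$\frac kn\,(\bar b-Y)\,\frac{\lambda_l}{\sum_{l'\ne i}\lambda_{l'}},$$

and put $e_1'=e_1-a_1$ and $e_2'=e_2+a_1$. All four equations hold. By (11) and $a_1=O(1/n)$, all bounds hold for large $n$.

It follows that the least value of $y_{\rm out}$, subject to all these equations and bounds, is $P^B(\lambda)/n$.

**The objective.** Give all the preceding equations weight $W$, and add the equation $y_{\rm out}=-\bar b$ with weight $1$. Take $n$ large enough that $\bar b+P^B/n>0$ on $\overline{\mathcal U}$. The variables range over a compact box, so as $W\to\infty$ the value increases to

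$$\tfrac12\big(\bar b+P^B(\lambda)/n\big)^2 .$$

By Dini's theorem, the convergence is uniform on $\overline{\mathcal U}$. Choose $W$ so that the error is at most $n^{-2}$, and call the resulting value $\Psi_n$. The lemma follows with $c_n=\bar b^2/2$ and $s_n=\bar b/n$. ∎

By Proposition 1, every equilibrium cost map is admissible. We now prove an approximate converse on two routes.

**Theorem 3.** *Fix a two-route game satisfying Assumption 1, including its incident probability $p\in(0,1)$. Let $\Lambda\subset\Delta$ be a compact set on which $0<\lambda_i<\bar\lambda$ for all $i$.*

*(i) Let $I\ge3$. For every admissible $T$ and every $\varepsilon>0$, there are signals, with a common prior, and constants $c$ and $s>0$ such that*

$$\Big|\frac{C_i(\lambda)-c}{s}-T_i(\lambda)\Big|<\varepsilon\qquad\text{for all }i\text{ and all }\lambda\in\Lambda .$$

*(ii) Let $I=2$, and put $V=C_2-C_1$. For any signals and any $\lambda,\lambda'\in\Delta$,*

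$$|\delta C_i|\le(2+6\kappa)\max\{|V(\lambda)|,|V(\lambda')|\}.$$

*In particular, the conclusion of (i) fails whenever $\Lambda$ has more than one point.*

*Proof of Theorem 3.* (i) On $\Delta$, condition (9) is equivalent to $0<\lambda_i<\bar\lambda$. Since (9) defines an open convex subset of $\mathbb R^I$, there is a set $\mathcal U\supset\Lambda$ as in Lemma 2.

Let $\psi$ be a potential of $T$. It is continuous by (1). Define

$$\tilde T_i=T_i+\frac{\kappa}{1-\kappa}(\lambda\cdot T-2\psi).$$

Then $\tilde T$ is admissible with the same potential, and

$$\tilde T_i-\kappa(\lambda\cdot\tilde T-2\psi)=T_i. \tag{12}$$

Fix $\varepsilon'>0$. We claim that there is a function $P$ as in Lemma 2 such that, at every $\lambda\in\Delta$, the value $P(\lambda)$ is within $\varepsilon'$ of $\psi(\lambda)$ and every subgradient of $P$ is within $\varepsilon'$ of $\tilde T(\lambda)$.

To see this, fix a small $\eta>0$ and put $\psi_\eta=\psi+\frac\eta2|\lambda|^2$, using the Euclidean norm. For $\nu$ in a finite net of $\Delta$, let

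$$P_\nu(\lambda)=\psi_\eta(\nu)+(\tilde T(\nu)+\eta\nu)\cdot(\lambda-\nu).$$

By (1), $P_\nu(\lambda)\le\psi_\eta(\lambda)-\frac\eta2|\lambda-\nu|^2$ on $\Delta$. As the net is refined, $\max_\nu P_\nu\to\psi_\eta$ uniformly on $\Delta$. For a fine net, therefore, only points $\nu$ close to $\lambda$ can attain the maximum at $\lambda$. This remains true after a small perturbation that makes the coefficients rational. Subgradients of the maximum are convex combinations of the gradients that attain it, so the claim follows from the uniform continuity of $\tilde T$.

Apply Lemma 2 to $P$, and put $\hat\Psi_n=(\Psi_n-c_n)/s_n$. We use Theorem 24.5 of Rockafellar (1970): if finite convex functions converge pointwise on an open convex set, their subgradients along any sequence converging in that set approach the subdifferential of the limit function at the limit point. Since $\Lambda$ is compact, for large $n$ we have, on $\Lambda$,

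$$|\partial_i\hat\Psi_n-(\tilde T_i-B)|<2\varepsilon',\qquad|\hat\Psi_n-(\psi-B)|<2\varepsilon' .$$

By (12), the quantity $\partial_i\hat\Psi_n-\kappa(\lambda\cdot\nabla\hat\Psi_n-2\hat\Psi_n)$ is then within $(2+6\kappa)\varepsilon'$ of $T_i-(1+\kappa)B$. By Lemma 1, suitable signals make $C_i$ a positive affine transform of this quantity, with the same transform for all $i$. Taking $\varepsilon'$ small proves (i).

(ii) Suppose $h:=\lambda_1'-\lambda_1>0$, and write $f_\tau$ for the flow of type $\tau$ on route 1. Let $\mathcal T_1$ be the set of types of service 1 with $\delta f_\tau\ge h$. Let $\mathcal T_2$ be the set of types of service 2 with $\delta f_\tau<-h$.

The load $Q$ does not fall when $t_1\in\mathcal T_1$ and $t_2\notin\mathcal T_2$. It falls when $t_1\notin\mathcal T_1$ and $t_2\in\mathcal T_2$. Hence

$$\sum_{\mathcal T_1}\delta D_\tau-\sum_{\mathcal T_2}\delta D_\tau=\mathbb E\big[\delta D\,(\mathbf 1_{t_1\in\mathcal T_1}-\mathbf 1_{t_2\in\mathcal T_2})\big]\ge0. \tag{13}$$

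A type in $\mathcal T_2$ has $f_\tau>0$ and $f'_\tau<\lambda_2'$, so $D_\tau\le0\le D'_\tau$. The second sum in (13) is therefore nonnegative.

A type in $\mathcal T_1$ has $f_\tau'>0$, so $D'_\tau\le0$. Every type of service 1 with $D'_\tau<0$ has $f'_\tau=\lambda'_1$ and so belongs to $\mathcal T_1$. Thus $\sum_{\mathcal T_1}D'_\tau=-N_1'$, while $\sum_{\mathcal T_1}D_\tau\ge-N_1$. The first sum in (13) is therefore at most $-\delta N_1$.

It follows that $\delta N_1\le0$, and by symmetry $\delta N_2\ge0$. Let $v=\max\{|V(\lambda)|,|V(\lambda')|\}$. By (6), $V=N_1-N_2$, so $|\delta N_1|+|\delta N_2|=|\delta V|\le2v$. Since $\lambda\cdot N=N_2+\lambda_1V$, we get $|\delta(\lambda\cdot N)|\le4v$. Inequality (1), in both directions, gives $|\delta\psi|\le v$. Substituting in (6) proves the bound.

The bound is invariant under changes of location and scale. It rules out approximating an admissible map with $T_1=T_2$ that is nonconstant on $\Lambda$. ∎

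Taking all coordinates of $T$ equal in (i) shows that social cost can approximate any continuous function on $\Lambda$, up to location and scale.

### 6.3. When Information Benefits Everyone

Theorem 2 and Theorem 3 show that affine costs alone do not settle the effects of information. We finish with conditions under which one of the three classical effects holds at every informed fraction.

Consider a penetration game with link costs $\alpha_eQ+\beta_e$, whose nonnegative coefficients depend on the state. Let $\hat\alpha_e$ and $\hat\beta_e$ be their conditional means given the signal of $H$.

**Assumption 2.** Each $\hat\alpha_e$ is independent of the vector formed by all the other $\hat\alpha_{e'}$ and all the $\hat\beta_{e'}$.

This covers independent slope incidents with fixed intercepts, reported link by link with independent errors of any accuracy. It also covers every additive affine game.

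A network is *series-parallel* if it is built from single links by series and parallel composition. Let $C^0$ be the equilibrium cost when nobody is informed.

**Theorem 4.** *Consider an affine penetration game on a series-parallel network, satisfying Assumption 2. For every $\lambda$, under either belief structure, every equilibrium has $C_H\le C_L\le C^0$.*

*Proof of Theorem 4.* Fix an equilibrium and a link $e$. Compare two signal values at which all conditional means other than $\hat\alpha_e$ agree, and mark the second with a prime. Suppose $\hat\alpha'_e>\hat\alpha_e$. The flow of $L$ is the same at both signals, so adding the optimality conditions of $H$ gives

$$\sum_{e'\ne e}\hat\alpha_{e'}(Q'_{e'}-Q_{e'})^2+(\hat\alpha_e'Q_e'-\hat\alpha_eQ_e)(Q'_e-Q_e)\le0 .$$

This forces $Q_e'\le Q_e$. Hence $\hat\alpha_e$ and $Q_e$ have nonpositive covariance conditionally on the other means. By Assumption 2,

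$$\mathbb E[\alpha_eQ_e]=\mathbb E[\hat\alpha_eQ_e]\le\mathbb E\alpha_e\,\mathbb EQ_e .$$

The true expected cost of each route $r$ is therefore at most its marginal-belief evaluation

$$\bar c_r=\sum_{e\in r}(\mathbb E\alpha_e\,\mathbb EQ_e+\mathbb E\beta_e).$$

We next use a standard property of series-parallel networks (see Milchtaich 2006). If a flow $X$ has positive value at least that of a flow $X'$, then some route has $X_e>0$ and $X_e\ge X'_e$ on all its links. This follows by induction: in a series composition we concatenate the two routes, and in a parallel composition the hypothesis holds in one of the two components.

Apply the property with $X$ the no-information equilibrium and $X'=\mathbb EQ$, obtaining a route $r^*$. Every link of $r^*$ is used by $X$, so $r^*$ is a shortest route under $X$ and costs $C^0$ there. Hence $\bar c_{r^*}\le C^0$.

Under the common prior, $C_L\le\mathbb E[c_{r^*}]\le\bar c_{r^*}\le C^0$. Under marginal beliefs, each route $r$ chosen by $L$ satisfies $\mathbb E[c_r]\le\bar c_r\le\bar c_{r^*}\le C^0$. In both cases $C_H\le C_L$, because $H$ could imitate $L$. ∎

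The games of Theorem 2 satisfy Assumption 2 and can have $C_L(\lambda)>C_L(0)=C^0$. The condition on the network therefore cannot simply be dropped.

## 7. Concluding Remarks

For one service under a common prior, equilibrium implies that the relative value of information is nonnegative and nonincreasing, and that cost levels move at most in proportion to it. Within the class of positive Lipschitz curves, it implies nothing else. Claims about an optimal market penetration must therefore rest on features of the particular network, incidents and reports, such as those in Theorem 4.

Our results have limits. The networks in Theorems 1 and 2 depend on the desired curves, and the state affects many links at once. The cost functions in Theorem 1 need not be convex. The necessary conditions assume a common prior or an additive game; under marginal beliefs with slope incidents, Liu et al. (2016) find that $V$ can increase. Theorem 3 is approximate, uses correlated signals, and gives no lower bound on the scale $s$.

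Two questions remain open here: which curves are attainable when only one link is prone to incidents, and which cost maps are attainable on two routes when the services' signals are independent given the state.
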